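# A short convergence proof for the intermixed method for mixed variational inequality and fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Khuangsatung and Kangtunyakarn for their intermixed viscosity algorithm. The printed theorem needs two assumptions that its original proof uses tacitly: the relaxation parameters stay away from 1, and each forward–backward mapping has a fixed point in the constraint set. Counterexamples show that neither can simply be dropped. Under these assumptions we obtain the full conclusion, for all contraction constants below 1 and without the bounded-variation conditions on the parameters. The proof consists of one inequality and one weak compactness argument. It needs no preliminary proof of boundedness or asymptotic regularity, and no auxiliary lemma on real sequences.

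**Keywords:** Mixed variational inequality; Intermixed algorithm; Viscosity approximation; Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. For $T:C\to H$ we write $\operatorname{Fix}(T)=\{x\in C:Tx=x\}$. We call $T$ *nonexpansive* if it is 1-Lipschitz, and a *$\sigma$-contraction* if it is $\sigma$-Lipschitz with $\sigma<1$.

Given $A:C\to H$ and a proper, convex, lower semicontinuous $f:H\to\mathbb R\cup\{+\infty\}$, the *mixed variational inequality* asks for $x\in C\cap\operatorname{dom}f$ with
$$\langle Ax,y-x\rangle+f(y)-f(x)\ge0\qquad\forall y\in C. \tag{1.1}$$
Its solution set is written $VI(C,A,f)$.

In 2015, Yao, Kang and Li [1] proposed an *intermixed* algorithm, in which each of two sequences supplies the viscosity term of the other. In 2023, Khuangsatung and Kangtunyakarn [2] adapted it to (1.1) in the following setting.

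**Setting (H).** For $i=1,2$:

- $f_i:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;
- $A_i,B_i:C\to H$ are $\delta_i$-inverse strongly monotone;
- $T_i:C\to C$ is nonexpansive and $g_i:H\to H$ is a $\sigma_i$-contraction;
- $a_i,b_i\in(0,1)$ and $\gamma_i\in(0,2\delta_i)$;
- $\Omega_i=\operatorname{Fix}(T_i)\cap VI(C,A_i,f_i)\cap VI(C,B_i,f_i)$ is nonempty.

Put
$$K_i=(I+\gamma_i\partial f_i)^{-1}\bigl(I-\gamma_i(a_iA_i+(1-a_i)B_i)\bigr):C\to H. \tag{1.2}$$
Starting from $x_1,y_1\in C$, with $\alpha_n,\beta_n\in[0,1]$, their algorithm is
$$\begin{cases}
x_{n+1}=(1-\beta_n)\bigl(b_1x_n+(1-b_1)T_1x_n\bigr)+\beta_nP_C\bigl(\alpha_ng_1(y_n)+(1-\alpha_n)K_1x_n\bigr),\\
y_{n+1}=(1-\beta_n)\bigl(b_2y_n+(1-b_2)T_2y_n\bigr)+\beta_nP_C\bigl(\alpha_ng_2(x_n)+(1-\alpha_n)K_2y_n\bigr).
\end{cases}\tag{1.3}$$
Theorem 3.1 of [2] assumes

1. $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
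2. $0<\bar l\le\beta_n\le l$ for some constants $\bar l,l$;
3. $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

It asserts that, in norm,
$$x_n\to x^*=P_{\Omega_1}g_1(y^*),\qquad y_n\to y^*=P_{\Omega_2}g_2(x^*). \tag{1.4}$$

Read literally, this statement is false (Examples 5.1 and 5.2). Its proof uses two further assumptions. The first is $l<1$, which is needed for [2, (3.15)]. The second is that $K_i$ fixes the points of $\Omega_i$. This is taken from [2, Lemma 2.6], which can fail when $\operatorname{dom}f_i\not\subseteq C$. Moreover, the final estimate [2, (3.32)] gives convergence only when $\max\{\sigma_1,\sigma_2\}<1/2$.

The closest work on this theorem that we know of is Saejung's note [3]. As we recall it, that note already points out the error concerning the resolvent and proves a corrected convergence theorem. We cite it from memory and did not have its text. We therefore make no comparison with its proof, and claim no priority for the corrections or for weaker parameter conditions.

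Algorithm (1.3) descends from the methods of Halpern [4] and Moudafi [5]. For averaged mappings, Chidume and Chidume [6] and Suzuki [7] showed that condition 1 suffices for Halpern's method. Aoyama and Toyoda [8] treat strongly nonexpansive sequences, and Aoyama [9] uses theorems of this kind to shorten other convergence proofs. The route in [8] first proves boundedness. It then applies the lemmas of Maingé [10] and Xu [11] on real sequences, and finally passes from a constant anchor to a contraction.

**Question.** Can (1.4) be proved directly, without any of these stages?

We show that it can, once the two tacit assumptions are made explicit. Several ingredients are known. Working in a product space is a classical device [12]. Examining the residual only along a subsequence on which descent fails is the idea behind [10, 13, 14]. Our last step is the elementary computation behind Xu's lemma. The simplification comes from keeping a negative quadratic term in the basic estimate. This term makes the iterates bounded along any subsequence on which the desired descent fails, and no other bound is needed.

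Section 2 collects the standard facts and identifies the solution set. Section 3 contains the convergence proof. Section 4 gives two applications, and Section 5 gives the examples.

## 2 Preliminary

**Definition 2.1.** For $\delta>0$, a mapping $A:C\to H$ is *$\delta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ for all $x,y\in C$.

We use Banach's contraction principle, weak sequential compactness of bounded sequences, and the identity
$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2. \tag{2.1}$$
We also use the following textbook facts.

**Lemma 2.2** ([15]).

(a) The projection $P_C$ is nonexpansive. For $z\in C$, we have $z=P_Cu$ if and only if $\langle u-z,y-z\rangle\le0$ for all $y\in C$.

(b) If $f$ is proper, convex and lower semicontinuous and $\gamma>0$, then $(I+\gamma\partial f)^{-1}$ is a nonexpansive mapping defined on all of $H$. For the indicator function $f=\iota_C$, it equals $P_C$.

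(c) If $T:C\to H$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup q$ and $u_n-Tu_n\to0$, then $q\in\operatorname{Fix}(T)$.

The next lemma replaces Lemmas 2.5 and 2.6 of [2].

**Lemma 2.3.** *Let $f$ be proper, convex and lower semicontinuous, let $A,B:C\to H$ be $\delta$-inverse strongly monotone, and let $a\in(0,1)$ and $\gamma\in(0,2\delta)$. Put*
$$D=aA+(1-a)B,\qquad K=(I+\gamma\partial f)^{-1}(I-\gamma D),\qquad V=VI(C,A,f)\cap VI(C,B,f).$$

(a) *$K$ is nonexpansive.*

(b) *If $\operatorname{dom}f\subseteq C$, then $V\subseteq\operatorname{Fix}(K)$.*

(c) *If $V$ and $\operatorname{Fix}(K)$ are nonempty, then $V=\operatorname{Fix}(K)=\operatorname{Fix}(P_CK)$.*

*Proof.* (a) Expanding the square gives
$$\|x-y-\gamma(Ax-Ay)\|^2\le\|x-y\|^2-\gamma(2\delta-\gamma)\|Ax-Ay\|^2,$$
and likewise for $B$. Thus $I-\gamma D$ is a convex combination of nonexpansive mappings, and Lemma 2.2(b) applies.

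(b) Write $e_M(x,y)=\langle Mx,y-x\rangle+f(y)-f(x)$ for $x\in C\cap\operatorname{dom}f$ and $y\in H$. The equation $Kx=x$ means $-Dx\in\partial f(x)$, that is,
$$x\in\operatorname{dom}f\quad\text{and}\quad e_D(x,y)\ge0\ \text{ for all }y\in H. \tag{2.2}$$
A point of $V$ satisfies this inequality for $y\in C$. If $\operatorname{dom}f\subseteq C$, the inequality is trivial for $y\notin C$.

(c) Take any $p\in V$ and $q\in\operatorname{Fix}(K)$. The numbers $e_A(p,q)$, $e_B(p,q)$ and $e_D(q,p)$ are nonnegative, while
$$\begin{aligned}
a\,e_A(p,q)+(1-a)e_B(p,q)+e_D(q,p)&=-\langle Dp-Dq,p-q\rangle\\
&\le-a\delta\|Ap-Aq\|^2-(1-a)\delta\|Bp-Bq\|^2.
\end{aligned}$$
Hence $Mp=Mq$ and $e_M(p,q)=0$ for $M=A,B$, and so also for $M=D$. For these three mappings and all $y\in H$,
$$e_M(p,y)=e_M(p,q)+e_M(q,y)=e_M(q,y).$$
Thus $q\in V$ and, by (2.2), $p\in\operatorname{Fix}(K)$. This proves $V=\operatorname{Fix}(K)$.

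Clearly $\operatorname{Fix}(K)\subseteq\operatorname{Fix}(P_CK)$. Conversely, if $z=P_CKz$, then Lemma 2.2(a) and part (a) give
$$\|Kz-z\|^2+\|z-q\|^2\le\|Kz-q\|^2\le\|z-q\|^2,$$
so $Kz=z$. ∎

## 3 Main results

The convergence argument uses only the nonexpansiveness of $K_1$ and $K_2$, so we state it in that form.

**Theorem 3.1.** *For $i=1,2$, let $T_i:C\to C$ and $K_i:C\to H$ be nonexpansive, let $g_i:H\to H$ be a $\sigma_i$-contraction, and let $b_i\in(0,1)$. Assume that*
$$F_i=\operatorname{Fix}(T_i)\cap\operatorname{Fix}(P_CK_i)\ne\emptyset.$$
*Let $\alpha_n\in[0,1]$ and $\beta_n\in[0,1)$ satisfy*
$$\frac{\alpha_n}{1-\beta_n}\to0,\qquad\sum_{n=1}^\infty\alpha_n\beta_n=\infty. \tag{3.1}$$
*Then exactly one pair $(x^*,y^*)$ satisfies $x^*=P_{F_1}g_1(y^*)$ and $y^*=P_{F_2}g_2(x^*)$. For all $x_1,y_1\in C$, the sequences (1.3) converge strongly to $x^*$ and $y^*$, respectively.*

*Proof.* We work in the Hilbert space $H\times H$, and write $P$ for the projection onto $C\times C$. For $v=(x,y)$, put
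$$Sv=\bigl(b_1x+(1-b_1)T_1x,\ b_2y+(1-b_2)T_2y\bigr),\quad Kv=(K_1x,K_2y),\quad Gv=(g_1(y),g_2(x)).$$
Then $S$ and $K$ are nonexpansive on $C\times C$, and $G$ is a $(1-\kappa)$-contraction, where $\kappa=1-\max\{\sigma_1,\sigma_2\}$. With $v_n=(x_n,y_n)$, algorithm (1.3) reads
$$v_{n+1}=(1-\beta_n)Sv_n+\beta_nh_n,\qquad h_n=P\bigl(\alpha_nGv_n+(1-\alpha_n)Kv_n\bigr).$$
The set $F=F_1\times F_2=\operatorname{Fix}(S)\cap\operatorname{Fix}(PK)$ is nonempty, closed and convex. The contraction $P_FG$ has a unique fixed point $p$, and this is the pair $(x^*,y^*)$ in the statement. Set $b=\min\{b_1,b_2\}$ and
$$s_n=\|v_n-p\|^2,\qquad r_n=b\|v_n-Sv_n\|^2+\|Sv_n-h_n\|^2,$$
$$\varphi(h)=2\langle Gp-p,h-p\rangle-\kappa\|h-p\|^2.$$

**First, we show that**
$$s_{n+1}\le(1-\kappa\alpha_n\beta_n)s_n+\beta_n\bigl[\alpha_n\varphi(h_n)-(1-\beta_n)r_n\bigr]. \tag{3.2}$$
Apply Lemma 2.2(a) to $h_n$, and then to $p=PKp$, for which it gives $\langle Kp-p,h_n-p\rangle\le0$. We obtain
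$$\begin{aligned}
\|h_n-p\|^2&\le\langle\alpha_nGv_n+(1-\alpha_n)Kv_n-p,\ h_n-p\rangle\\
&\le\langle\alpha_n(Gv_n-Gp)+(1-\alpha_n)(Kv_n-Kp),\ h_n-p\rangle+\alpha_n\langle Gp-p,h_n-p\rangle\\
&\le\tfrac12(1-\kappa\alpha_n)\bigl(s_n+\|h_n-p\|^2\bigr)+\alpha_n\langle Gp-p,h_n-p\rangle.
\end{aligned}$$
After rearrangement, this is
$$\|h_n-p\|^2\le(1-\kappa\alpha_n)s_n+\alpha_n\varphi(h_n).$$
Identity (2.1) in each coordinate, together with $b_i(1-b_i)\ge b(1-b_i)^2$, gives
$$\|Sv_n-p\|^2\le s_n-b\|v_n-Sv_n\|^2.$$
Insert these two bounds into
$$s_{n+1}=(1-\beta_n)\|Sv_n-p\|^2+\beta_n\|h_n-p\|^2-\beta_n(1-\beta_n)\|Sv_n-h_n\|^2.$$
Since $1-\beta_n\ge\beta_n(1-\beta_n)$, inequality (3.2) follows.

**Next, we fix $\varepsilon>0$ and show that**
$$\alpha_n\varphi(h_n)-(1-\beta_n)r_n\le\kappa\varepsilon\alpha_n\qquad\text{for all large }n. \tag{3.3}$$
Suppose that this inequality fails along a subsequence, and consider only its indices. Then
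$$\varphi(h_n)>\kappa\varepsilon\qquad\text{and}\qquad r_n\le\frac{\alpha_n}{1-\beta_n}\,\varphi(h_n).$$
The function $\varphi$ is bounded above and tends to $-\infty$ as $\|h\|\to\infty$. Hence $\{h_n\}$ is bounded, and $r_n\to0$ by (3.1). It follows that $v_n-Sv_n\to0$ and $v_n-h_n\to0$, so $\{v_n\}$ is bounded too. Since $\alpha_n\to0$,
$$\|v_n-PKv_n\|\le\|v_n-h_n\|+\alpha_n\|Gv_n-Kv_n\|\to0.$$
Along a further subsequence, $v_n$ and $h_n$ converge weakly to a common point $q$, and $q\in F$ by Lemma 2.2(c). As $p=P_FGp$, we reach the contradiction
$$\kappa\varepsilon\le\lim 2\langle Gp-p,h_n-p\rangle=2\langle Gp-p,q-p\rangle\le0.$$

**Finally,** (3.2) and (3.3) give
$$s_{n+1}-\varepsilon\le(1-\kappa\alpha_n\beta_n)(s_n-\varepsilon)$$
for all $n$ from some index $m$ onward. Therefore
$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^n(1-\kappa\alpha_k\beta_k).$$
The product tends to $0$ by (3.1), so $\limsup s_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $v_n\to p$. ∎

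We now deduce the theorem of [2], with its tacit assumptions stated and with condition 3 removed.

**Theorem 3.2.** *In Setting (H), let $K_i$ be given by (1.2), and assume that*
$$\operatorname{Fix}(K_i)\ne\emptyset\qquad(i=1,2). \tag{R}$$
*This is automatic if $\operatorname{dom}f_i\subseteq C$, and in particular if $C=H$. Suppose that conditions 1 and 2 hold with $l<1$ or, more generally, that $\beta_n<1$ and (3.1) holds. Then the sequences (1.3) satisfy (1.4).*

*Proof.* By Lemma 2.3, $K_i$ is nonexpansive, the inclusion $\operatorname{dom}f_i\subseteq C$ implies (R), and (R) implies $F_i=\Omega_i$. Conditions 1 and 2 with $l<1$ imply (3.1). Now apply Theorem 3.1. ∎

Assumption (R) is no longer needed if the constraint is included in the resolvent.

**Corollary 3.3.** *In Setting (H), replace $\partial f_i$ by $\partial(f_i+\iota_C)$ in (1.2). If $\beta_n<1$ and (3.1) holds, then the sequences (1.3) satisfy (1.4).*

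*Proof.* The function $f_i+\iota_C$ is convex and lower semicontinuous, and it is proper because $\Omega_i\neq\emptyset$. Its domain lies in $C$, and it defines the same set $\Omega_i$. Apply Theorem 3.2. ∎

Lemma 2.3 applied to $f_i+\iota_C$ also shows that $\Omega_i$ is closed and convex in Setting (H), whether or not (R) holds.

**Remark 3.4.** For $l<1$, Theorem 3.1 covers every case in which the printed conclusion is true. Assume (H) and conditions 1 and 2 with $l<1$, and keep the original mappings (1.2).

Suppose that (1.4) holds. Since $T_1x^*=x^*$, $\alpha_n\to0$ and $\beta_n\ge\bar l$, passing to the limit in (1.3) gives $P_CK_1x^*=x^*$. In the same way, $P_CK_2y^*=y^*$. Thus $F_1$ and $F_2$ are nonempty, and Theorem 3.1 applies.

It follows that *(1.4) holds for all contractions and starting points if and only if $F_i=\Omega_i$ for $i=1,2$.* Sufficiency is Theorem 3.1. For necessity, take constant mappings $g_i\equiv u_i$. Then $P_{F_i}u_i=P_{\Omega_i}u_i$ for every $u_i\in H$, so the two sets coincide.

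## 4 Applications

In this section, $T_i$, $g_i$ and $b_i$ are as in Setting (H), $\beta_n<1$, and (3.1) holds. We take $f_i=\iota_C$ and $A_i=B_i$. Then (R) is automatic and $K_i=P_C(I-\gamma_iA_i)$.

### 4.1 The split-feasibility problem

Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H'$. Let $M_i:H\to H'$ be nonzero bounded linear operators, and put $\Gamma_i=\{x\in C:M_ix\in Q\}$.

**Theorem 4.1.** *Let $A_i=M_i^*(I-P_Q)M_i$ and $0<\gamma_i<2/\|M_i\|^2$. If $\operatorname{Fix}(T_i)\cap\Gamma_i\ne\emptyset$ for $i=1,2$, then (1.4) holds with $\Omega_i=\operatorname{Fix}(T_i)\cap\Gamma_i$.*

*Proof.* Lemma 2.2(a) shows that $N=I-P_Q$ is 1-inverse strongly monotone. Hence
$$\langle A_ix-A_iy,x-y\rangle\ge\|NM_ix-NM_iy\|^2\ge\|M_i\|^{-2}\|A_ix-A_iy\|^2.$$
Every $p\in\Gamma_i$ satisfies $A_ip=0$, so it lies in $VI(C,A_i,\iota_C)$. Conversely, if $q\in VI(C,A_i,\iota_C)$ and $p\in\Gamma_i$, then $0\ge\langle A_iq,q-p\rangle\ge\|NM_iq\|^2$, so $q\in\Gamma_i$. Theorem 3.2 now applies. ∎

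### 4.2 The constrained convex-minimization problem

Let $\psi_i:H\to\mathbb R$ be convex and differentiable, and let $\Psi_i$ be its set of minimizers over $C$.

**Theorem 4.2.** *Suppose that $A_i=\nabla\psi_i$ is $\delta_i$-inverse strongly monotone and that $0<\gamma_i<2\delta_i$. If $\operatorname{Fix}(T_i)\cap\Psi_i\ne\emptyset$ for $i=1,2$, then (1.4) holds with $\Omega_i=\operatorname{Fix}(T_i)\cap\Psi_i$.*

*Proof.* The first-order optimality condition for a convex function gives $\Psi_i=VI(C,\nabla\psi_i,\iota_C)$. Apply Theorem 3.2. ∎

## 5 Examples

The first two examples satisfy every printed hypothesis of [2, Theorem 3.1], but not its conclusion. In both, $A_i=B_i=0$, $\delta_i=\gamma_i=1$ and $\alpha_n=1/n$, and $a_i,b_i\in(0,1)$ are arbitrary.

**Example 5.1** (the bound $l<1$ cannot be dropped). Take $H=C=\mathbb R$, $f_i=0$, $T_i=0$, $g_i\equiv1$, $\beta_n=1$ and $x_1=y_1=1$. Then $K_i=I$, so (R) holds. However, $x_n=y_n=1$ for all $n$, whereas $\Omega_i=\{0\}$.

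**Example 5.2** (assumption (R) cannot be dropped). Take $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $T_i=I$, $\beta_n=1/2$ and
$$f_i(s,t)=\tfrac12(s+t)^2-t.$$
Since $f_i(s,0)=s^2/2$, we have $\Omega_i=\{(0,0)\}$. Put $u=(-1,0)$, and let $g_i\equiv u$ and $x_1=y_1=u$. From $\nabla f_i(-1,1)=(0,-1)$ we get $K_iu=(-1,1)$. Hence
$$P_C\bigl(\alpha_nu+(1-\alpha_n)K_iu\bigr)=u,$$
and $x_n=y_n=u\notin\Omega_i$ for all $n$.

**Example 5.3** (Theorem 3.1 reaches beyond (R)). In [2, Example 5.1], $C=[1,10]$, $\operatorname{Fix}(T_i)=\Omega_i=\{1\}$, and $K_ix\le5x/9$ on $C$. Thus $K_i$ has no fixed point, and [2, Lemma 2.6] fails for these data. Nevertheless $P_CK_i(1)=1$, so $F_i=\Omega_i$. The parameters $\alpha_n=1/(3n)$ and $\beta_n=(n+1)/(6n)$ satisfy (3.1). Theorem 3.1 therefore proves the convergence to 1 that was observed numerically there.

## 6 Conclusion

Under (3.1), with $\beta_n<1$, the intermixed algorithm converges strongly whenever the sets $\operatorname{Fix}(T_i)\cap\operatorname{Fix}(P_CK_i)$ are nonempty. The proof reduces to the estimate (3.2) and the compactness argument for (3.3). In Setting (H) with (R), these sets equal $\Omega_i$. This gives the conclusion of [2, Theorem 3.1] for $l<1$, with arbitrary contractions and without condition 3.

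## References

1. Yao, Z., Kang, S.M., Li, H.J.: An intermixed algorithm for strict pseudo-contractions in Hilbert spaces. Fixed Point Theory Appl. **2015**, 206 (2015)
2. Khuangsatung, W., Kangtunyakarn, A.: An intermixed method for solving the combination of mixed variational inequality problems and fixed-point problems. J. Inequal. Appl. **2023**, 1 (2023)
3. Saejung, S.: On the intermixed method for mixed variational inequality problems: another look and some corrections. J. Inequal. Appl. (2024). Cited from memory
4. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
5. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
6. Chidume, C.E., Chidume, C.O.: Iterative approximation of fixed points of nonexpansive mappings. J. Math. Anal. Appl. **318**, 288–295 (2006)
7. Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99–106 (2007)
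8. Aoyama, K., Toyoda, M.: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757
9. Aoyama, K.: Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901
10. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
11. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
12. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
13. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
14. He, S., Yang, C.: Solving the variational inequality problem defined on intersection of finite level sets. Abstr. Appl. Anal. **2013**, 942315 (2013)
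15. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
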